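# ESTIMATION OF THE CHANGE POINT IN A LARGE FACTOR MODEL WITH TOO MANY FACTORS: A SHARP THRESHOLD UNDER GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the least squares change point estimator of Baltagi, Kao and Wang survives the use of too many principal components, a question those authors left open. We study $N$ series over $T=O(N)$ periods, with strong factors and one break of fixed size. The errors are Gaussian, independent across series, and follow a common ARMA process with a regularly decreasing spectrum, such as an AR(1) with positive coefficient. If $N/T^4\to0$, any fixed number of surplus components leaves the dating error $O_p(1)$. If $N/T^4$ tends to a positive constant, one surplus component makes even the estimated change fraction inconsistent, for every break and despite any fixed trimming. If $N/T^4\to\infty$, one surplus component causes inconsistency for every mid-sample break that preserves the number of factors, provided the factors obey a nondegenerate functional central limit theorem. In this last setting, $N=o(T^4)$ is therefore necessary and sufficient.

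**Keywords:** large factor model, change point, overestimated number of factors, serial correlation, equidistribution of eigenvectors

**JEL Classification:** C13; C33; C38.

## 1 INTRODUCTION

A factor model with a break in its loadings can be rewritten with stable loadings and $p$ pseudo factors, whose second moments change at the break (Han and Inoue, 2015). Baltagi, Kao and Wang (2015, 2017), henceforth BKW, use this to date the break. They extract $m$ principal components and fit a mean shift to their outer products. The dating error is $O_p(1)$ when $m=p$, and also when $m<p$ if the retained components reveal the break. At the end of their Section 4, BKW (2015) report good simulation results for $m>p$, but no proof. The case matters in practice, because they go on to advise choosing $m$ generously.

The difficulty is that every component is scaled to unit variance. A surplus component contains almost no signal, yet it has the same weight in the criterion as a true factor. If its squared entries are spread unevenly over time, it imitates a break. No eigenvalue gap separates it from the noise, so the usual expansions do not describe it.

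Existing work does not settle the question. BKW (2017) obtain robustness for a different estimator, which weights the components by their eigenvalues. Barigozzi, Cho and Fryzlewicz (2018) and Barigozzi and Cho (2020) modify the surplus eigenvectors. Duan, Bai and Han (2023) date many breaks exactly, using the correct $p$. Moon and Weidner (2015) and Peng, Su and Yan (2024) allow surplus factors in panel regression and in a residual-based test. Closest to our problem, Liao, Tong, Wang and Xiu (2026) prove that surplus components have uniformly small entries, when the errors are serially independent and $N$ is proportional to $T$. Small entries are not enough here. In our counterexamples with stationary errors, all entries of the surplus unit eigenvectors are uniformly $O_p(T^{-1/2})$, the smallest possible order.

This paper determines how far BKW's result extends to $m>p$ when $T=O(N)$ and the errors are cross-sectionally independent Gaussian ARMA processes of the kind in Assumption 3. If $N=o(T^4)$, their rate and limiting distribution are unaffected by any fixed number of surplus components. If $N/T^4$ has a finite positive limit, consistency fails for every break. If $N/T^4\to\infty$, it fails with one surplus component for mid-sample breaks of any size that preserve the number of factors, under a functional central limit theorem. These failures occur in models that meet BKW's assumptions, although the errors have no instability at all.

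The exponent four has a simple explanation. The leading eigenvectors of the $T\times T$ error covariance matrix are close to sine waves (Grenander and Szegő, 1958), and its first $j$ eigenvalues span a range of order $j^2/T^2$. Sampling noise on the corresponding subspace has size $\sqrt{j/N}$. A surplus component therefore mixes about $(T^4/N)^{1/3}$ waves. A mixture of many waves has a flat variance profile, and a mixture of a few does not. Onatski and Wang (2021) study related spurious waves in integrated data. Flatness of this kind is called quantum unique ergodicity in random matrix theory; see Bourgade and Yau (2017) and Benigni (2020). Our proof uses approximate rotation invariance, and allows the number of waves to diverge arbitrarily slowly.

Section 2 defines the estimator, and Section 3 states the assumptions. Section 4 gives the positive result and Section 5 the counterexamples. Section 6 concludes. The Appendix contains the proofs.

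## 2 NOTATION AND PRELIMINARIES

We start from the representation with stable loadings,

$$x_t=\Gamma g_t+e_t,\qquad g_t=\begin{cases}A_1f_t,& t\le k_0=[\tau_0T],\\ A_2f_t,& t>k_0,\end{cases}\tag{1}$$

where $\tau_0\in(0,1)$, $\Gamma$ is $N\times p$, and $A_1,A_2$ are fixed $p\times r$ matrices. Regime $j$ has loadings $\Gamma A_j$ and $\operatorname{rank}A_j$ factors. Our $p$ is BKW's $r+q_1$. Stacking dates gives the $T\times N$ matrix $X=G\Gamma'+E$.

Fix $m=p+s$. Let $U$ contain the first $p$ orthonormal eigenvectors of $XX'$, and let $V$ contain the next $s$, the *surplus components*. Let $\tilde g_t'$ be row $t$ of $\sqrt T[U,V]$. BKW's estimator $\tilde k_m$ minimizes

$$\tilde S_m(k)=\sum_{t\le k}\|\tilde g_t\tilde g_t'-\tilde\Sigma_1\|^2+\sum_{t>k}\|\tilde g_t\tilde g_t'-\tilde\Sigma_2\|^2$$

over $1\le k<T$, where $\tilde\Sigma_1,\tilde\Sigma_2$ are the two subsample means of $\tilde g_t\tilde g_t'$.

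Write $\tau=k/T$, let $P_k$ project on the first $k$ coordinates, and put $B_k=P_k-\tau I$. The analysis of variance identity gives $\tilde S_m(k)=\text{const}-TQ_m(k)$, where $Q_m=Q_p+\Delta$ and

$$Q_p(k)=\frac{\|U'B_kU\|^2}{\tau(1-\tau)},\qquad \Delta(k)=\frac{2\|U'B_kV\|^2+\|V'B_kV\|^2}{\tau(1-\tau)}.\tag{2}$$

Note that $U'B_kV=U'P_kV$, and that (2) is unchanged if $U$ or $V$ is multiplied on the right by an orthogonal matrix. For a matrix $Y$ with $T$ rows, we measure its concentration near the break and near the ends of the sample by

$$\mathcal A(Y)=\max_{a\in\{0,k_0,T\}}\ \max_{0\le k\le T,\ k\ne a}\frac{T}{|k-a|}\|(P_k-P_a)Y\|^2 .$$

Here $\|\cdot\|$ is the Frobenius norm. We write $\|\cdot\|_{op}$ for the operator norm, $\preceq$ for the semidefinite order, and $c,C$ for positive constants. Limits are taken along a sequence of pairs $(N,T)$ with $T\to\infty$. Finally,

$$K=\max\{1,(T^4/N)^{1/3}\}.$$

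## 3 ASSUMPTIONS AND THE BENCHMARK CASE

**Assumption 1** *The process $f_tf_t'$ is strictly stationary and ergodic, with finite positive definite mean $\Sigma_F$. The matrices $\Sigma_j=A_j\Sigma_FA_j'$ satisfy $\Sigma_1\ne\Sigma_2$ and $\tau_0\Sigma_1+(1-\tau_0)\Sigma_2=I_p$.*

**Assumption 2** *$\Gamma$ is nonrandom, and $\Gamma'\Gamma/N$ converges to a positive definite $\Sigma_\Gamma$.*

**Assumption 3** *The series $\{e_{it}\}_t$, $i\le N$, are independent of the factors and are independent copies of a centered stationary Gaussian process with spectral density $\varphi/(2\pi)$. Moreover $\varphi(\omega)=\varphi_*(\cos\omega)$, where $\varphi_*$ is a rational function with $0<\varphi_*<\infty$ and positive derivative on $[-1,1]$.*

**Assumption 4** *$T=O(N)$.*

The last equality in Assumption 1 is a normalization. Assumption 3 covers every stationary invertible Gaussian ARMA(1,1) with positive first autocorrelation. It is much narrower than BKW's error conditions, which limits our positive result and strengthens our counterexamples. With bounded loadings, distinct eigenvalues of $\Sigma_\Gamma$ and i.i.d. normal factors, Assumptions 1–9 of BKW (2015) all hold.

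Put $\Theta=\Sigma_1-\Sigma_2$, $D=\tau_0(1-\tau_0)\|\Theta\|^2$ and

$$q(\tau)=D\min\Big\{\frac{\tau(1-\tau_0)}{\tau_0(1-\tau)},\frac{\tau_0(1-\tau)}{\tau(1-\tau_0)}\Big\}.$$

Define $W$ on the integers by $W(0)=0$ and

$$W(l)-W(l-1)=\|g_tg_t'-\Sigma_1\|^2-\|g_tg_t'-\Sigma_2\|^2,\qquad t=k_0+l.$$

The following description of the case $m=p$ is essentially BKW's. We prove it in the form needed later.

**Proposition 1** *Under Assumptions 1–4:*

*(1) After a rotation, $U=T^{-1/2}GJ+Y$, with $J\xrightarrow{p}I_p$ and $\|Y\|^2\le\mathcal A(Y)=O_p(1/T)$. Both $\mathcal A(T^{-1/2}G)$ and $\mathcal A(U)$ are $O_p(1)$.*

*(2) Uniformly in $k$, $U'B_kU=\min\{\tau(1-\tau_0),\tau_0(1-\tau)\}\Theta+o_p(1)$ and $Q_p(k)=q(\tau)+o_p(1)$.*

*(3) For fixed $l$, $\tilde S_p(k_0+l)-\tilde S_p(k_0)=W(l)+o_p(1)$. For every $\varepsilon>0$ there are $c,M>0$ such that, with probability at least $1-\varepsilon$ for large $T$, $\tilde S_p(k)-\tilde S_p(k_0)\ge c|k-k_0|$ for all $k$ with $|k-k_0|>M$.*

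## 4 ESTIMATING THE CHANGE POINT BELOW THE THRESHOLD

To preserve an $O_p(1)$ error, $\Delta$ must be small, and its increments near $k_0$ must be small even over a single date. Both properties follow from the next result.

**Proposition 2** *Under Assumptions 1–4, if $N/T^4\to0$ and $m>p$ is fixed,*

$$\max_k\big(\|U'B_kV\|+\|V'B_kV\|\big)=O_p(K^{-1/90}),\qquad \mathcal A(V)=O_p(\log K).$$

The exponent $1/90$ has not been optimized. What matters is that both bounds depend only on $K$, so their product vanishes however slowly $N/T^4$ tends to zero.

The proof first treats normally distributed loadings. Given the factors, the columns of $X$ are then i.i.d. normal, and their covariance matrix differs from a circulant by a matrix of bounded rank. We group its eigenvectors into blocks with nearly equal eigenvalues. Rotating one block hardly changes the law of the data, so a surplus component is almost uniformly oriented within each block. Comparison with the circulant shows that each block is evenly spread over time. A sufficiency argument then carries the conclusion over to fixed loadings.

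**Theorem 1** *Under Assumptions 1–4, if $N/T^4\to0$ and $m>p$ is fixed, then*

$$\max_{k\ne k_0}\frac{\big|[\tilde S_m(k)-\tilde S_m(k_0)]-[\tilde S_p(k)-\tilde S_p(k_0)]\big|}{|k-k_0|}\xrightarrow{p}0\tag{3}$$

*and $\tilde k_m-k_0=O_p(1)$. If $W$ has an almost surely unique minimizer, then $\mathbb P(\tilde k_m=\tilde k_p)\to1$ and $\tilde k_m-k_0\xrightarrow{d}\arg\min W$.*

Thus, barring ties, an investigator who uses too many components eventually reports the same date as one who knows $p$. A union bound extends this to any data-dependent $m$ that lies between $p$ and a fixed maximum with probability tending to one.

**Remark 1** For Gaussian white noise errors, Theorem 1 holds with no upper bound on $N$; see the end of Appendix B. The threshold comes from serial correlation.

## 5 INCONSISTENCY AT AND ABOVE THE THRESHOLD

The condition $N/T^4\to0$ cannot be relaxed to $N=O(T^4)$ for any break.

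**Theorem 2** *Under Assumptions 1–3, let $N/T^4\to\kappa\in(0,\infty)$ and fix $m>p$. For every sufficiently small $\delta>0$,*

$$\liminf\ \mathbb P\Big(\min_{|k/T-\tau_0|\le\delta}\tilde S_m(k)<\min_{|k/T-\tau_0|\le\delta^2}\tilde S_m(k)\Big)>0 .$$

*Hence $\tilde k_m/T$ is inconsistent, and it remains so if the search is confined to any fixed neighborhood of $\tau_0$.*

At this scale, the data cannot reliably distinguish stationary errors from errors whose variance is raised by order $T^{-2}$ in a few smooth directions. A change of that size is nevertheless enough to determine the surplus components. We choose the directions so that they create a false peak next to the true one.

When $N/T^4\to\infty$, this change becomes detectable. The surplus component is now essentially the smoothest path orthogonal to the realized factors, and the randomness of the factors produces the failure.

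**Theorem 3** *Under Assumptions 1–3, suppose that $\tau_0=1/2$, $\operatorname{rank}A_1=\operatorname{rank}A_2$, and $T^{-1/2}\sum_{t\le xT}f_t$ converges weakly to a Brownian motion with nonsingular covariance. If $N/T^4\to\infty$, there is $\delta>0$ with $\liminf\mathbb P(|\tilde k_{p+1}/T-\tau_0|>\delta)>0$.*

Applying Theorems 1–3 along subsequences gives an exact condition.

**Corollary 1** *Under Assumptions 1–4, with the break and factors as in Theorem 3, the following are equivalent: (1) $N/T^4\to0$; (2) $\tilde k_{p+1}-k_0=O_p(1)$; (3) $\tilde k_{p+1}/T\xrightarrow{p}\tau_0$.*

**Remark 2** The constant in front of $T^4$ can be small. For AR(1) errors with coefficient $\alpha$, the relative gap between the two largest eigenvalues of the error covariance matrix is about $3\pi^2\alpha/[(1-\alpha)^2T^2]$. With $T=100$, this equals $N^{-1/2}$ at $N\approx10^6$ if $\alpha=0.2$, the value in BKW's simulations, but at $N\approx300$ if $\alpha=0.8$. This is only a rough guide, and the failure probabilities guaranteed by Theorems 2 and 3 may be small.

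BKW also allow heteroskedasticity over time. Then failure is possible already at $N=T$, through a simpler mechanism resembling the localization examples of Barigozzi and Cho (2020).

**Proposition 3** *Under Assumptions 1 and 2, let $N=T$. Let the errors be centered normal, independent of each other and of the factors, with variance 16 at $t=1$ and 1 afterwards. For fixed $m>p$, $\mathbb P(\min\{\tilde k_m,T-\tilde k_m\}\le34m)\to1$.*

## 6 CONCLUSIONS

BKW's theorem does not extend to an overestimated number of pseudo factors under their assumptions alone. For the Gaussian errors studied here and $T=O(N)$, it extends whenever $N=o(T^4)$, and this range is sharp. Our positive result does not cover non-normal errors, cross-sectional dependence or $N/T\to0$. Those cases, and a growing number of surplus components, call for further work.

## References

[1] BALTAGI, B. H., C. KAO, AND F. WANG (2015): "Identification and Estimation of a Large Factor Model with Structural Instability," Working Paper, Syracuse University, February 5.

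[2] BALTAGI, B. H., C. KAO, AND F. WANG (2017): Published version of [1], *Journal of Econometrics*, 197, 87–100.

[3] BARIGOZZI, M., AND H. CHO (2020): "Consistent Estimation of High-Dimensional Factor Models When the Factor Number Is Over-Estimated," *Electronic Journal of Statistics*, 14, 2892–2921.

[4] BARIGOZZI, M., H. CHO, AND P. FRYZLEWICZ (2018): "Simultaneous Multiple Change-Point and Factor Analysis for High-Dimensional Time Series," *Journal of Econometrics*, 206, 187–225.

[5] BECKERMANN, B., AND A. TOWNSEND (2017): "On the Singular Values of Matrices with Displacement Structure," *SIAM Journal on Matrix Analysis and Applications*, 38, 1227–1248.

[6] BENIGNI, L. (2020): "Eigenvectors Distribution and Quantum Unique Ergodicity for Deformed Wigner Ensemble," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56, 2822–2867.

[7] BOURGADE, P., AND H.-T. YAU (2017): "The Eigenvector Moment Flow and Local Quantum Unique Ergodicity," *Communications in Mathematical Physics*, 350, 231–278.

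[8] DAVIDSON, K. R., AND S. J. SZAREK (2001): "Local Operator Theory, Random Matrices and Banach Spaces," *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

[9] DUAN, J., J. BAI, AND X. HAN (2023): "Quasi-Maximum Likelihood Estimation of Break Point in High-Dimensional Factor Models," *Journal of Econometrics*, 233, 209–236.

[10] GRENANDER, U., AND G. SZEGŐ (1958): *Toeplitz Forms and Their Applications*, University of California Press.

[11] HAN, X., AND A. INOUE (2015): "Tests for Parameter Instability in Dynamic Factor Models," *Econometric Theory*, 31, 1117–1152.

[12] LIAO, Y., X. TONG, W. WANG, AND D. XIU (2026): "Fixed-Order PCA: Theory for Overestimated Factor Models," arXiv:2605.18448.

[13] MOON, H. R., AND M. WEIDNER (2015): "Linear Regression for Panel with Unknown Number of Factors as Interactive Fixed Effects," *Econometrica*, 83, 1543–1579.

[14] MUIRHEAD, R. J. (1982): *Aspects of Multivariate Statistical Theory*, Wiley.

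[15] ONATSKI, A., AND C. WANG (2021): "Spurious Factor Analysis," *Econometrica*, 89, 591–614.

[16] PENG, B., L. SU, AND Y. YAN (2024): "A Robust Residual-Based Test for Structural Changes in Factor Models," arXiv:2406.00941.

## APPENDIX

The lemmas are stated and proved in Appendix G. Of the results in the text, they use only Proposition 1.

We use two standard inequalities. If $\nu_t\ge0$ is stationary, the maximal ergodic inequality gives $\mathbb P(\sup_ll^{-1}\sum_{t=1}^l\nu_t>x)\le\mathbb E\nu_1/x$. If $Z$ is a $j\times n$ standard normal matrix and $y=(\sqrt j+x)/\sqrt n$, then by Davidson and Szarek (2001, Theorem II.13),

$$\mathbb P(\|ZZ'/n-I\|_{op}>2y+y^2)\le2e^{-x^2/2}.\tag{4}$$

Let $R$ be the covariance matrix of $(e_{i1},\dots,e_{iT})'$, and put $\mathcal L=\varphi(0)I-R$. The eigenvalues of $R$ lie in $[\varphi(\pi),\varphi(0)]$. For $u\in\mathbb R^T$, set $u_0=u_{T+1}=0$ and $\nabla u=(u_{t+1}-u_t)_{t=0}^T$. Let $\bar u$ be the piecewise linear function with $\bar u(t/(T+1))=\sqrt{T+1}\,u_t$. It belongs to the Sobolev space $H_0^1[0,1]$. A dot denotes a derivative.

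Put $n=N-p$, $E_1=E\Gamma(\Gamma'\Gamma)^{-1/2}$ and $E_2=E\Gamma_\perp$, where $\Gamma_\perp$ is an orthonormal basis of the orthogonal complement of the columns of $\Gamma$. The columns of $[E_1,E_2]$ are i.i.d. $N(0,R)$, and

$$XX'/n=HH'+\hat R,\qquad H=\frac{G(\Gamma'\Gamma)^{1/2}+E_1}{\sqrt n},\qquad\hat R=\frac{E_2E_2'}{n}.\tag{5}$$

Here $H'H/T\xrightarrow{p}\Sigma_\Gamma$.

Let $\mathbb P^*$ denote the auxiliary model in which the rows of $\Gamma$ are replaced by independent $N(0,\Sigma)$ vectors, where $\Sigma$ is the original $\Gamma'\Gamma/N$. Given $G$, the columns of $X$ are then i.i.d. $N(0,\Psi)$, with $\Psi=R+G\Sigma G'$. Let $\rho_1\ge\dots\ge\rho_T$ and $\psi_j$ be the eigenvalues and orthonormal eigenvectors of $\Psi$. By interlacing, for $j>p$ we can write $\rho_j=\varphi(\omega_j)$ with a unique $\omega_j\in[0,\pi]$. Statements conditional on $G$ are uniform over $G$ with $\frac12I\preceq G'G/T\preceq2I$, an event whose probability tends to one. On it, $\rho_j\asymp T$ for $j\le p$.

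When $K\to\infty$, put $L=K^{1/10}$ and divide $[0,\pi]$ into $[T/L]$ consecutive equal intervals $I_1,I_2,\dots$. Let $\Pi_b$ project on the span of $\{\psi_j:j>p,\ \omega_j\in I_b\}$, which we call block $b$. We retain the first $\min\{\lceil K\rceil,[T/L]\}$ blocks, and write $\Pi$ for the sum of their projections.

### A PROOF OF PROPOSITION 1

**Proof.** By (4), $\|E\|_{op}=O_p(\sqrt N)$. Hence the diagonal matrix $\mathcal D$ of the first $p$ eigenvalues of $XX'$ has $\|\mathcal D^{-1}\|=O_p(1/(NT))$. Expanding $U=XX'U\mathcal D^{-1}$ gives $U=T^{-1/2}GJ+Y$, where

$$Y=(E\Gamma G'+EE')U\mathcal D^{-1}.$$

Row $t$ of $Y$ has squared norm at most $O_p(T^{-2})\nu_t$, where the first factor does not depend on $t$, and $\nu_t=(\|\Gamma'e_t\|^2+\|e_t\|^2)/N$ is stationary with bounded mean. The maximal ergodic inequality, applied forwards and backwards to $\nu_t$ and $\|f_t\|^2$, gives the three bounds on $\mathcal A$. Since $U'U=I$ and $G'G/T\xrightarrow{p}I$, we have $J'J\xrightarrow{p}I$. A rotation completes part (1).

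Take $m=p$. By part (1) and Cauchy–Schwarz, averages of $\tilde g_t\tilde g_t'-g_tg_t'$ over windows with an endpoint in $\{0,k_0,T\}$ are uniformly $o_p(1)$. The ergodic theorem then gives the first claim of part (2). Also $\|U'B_kU\|\le C(1+\mathcal A(U))\tau(1-\tau)$, which controls $Q_p$ near the ends and gives the second claim.

Let $M_l$ be the average of $\tilde g_t\tilde g_t'$ over the $|l|$ dates separating the splits $k_0$ and $k_0+l$. Then $U'(B_{k_0+l}-B_{k_0})U=(l/T)(M_l-I)$. A Taylor expansion of (2) gives, uniformly for $|l|\le T\tau_0(1-\tau_0)/2$,

$$T[Q_p(k_0+l)-Q_p(k_0)]=l\big\{2\operatorname{tr}[\Theta(M_l-I)]-(1-2\tau_0)\|\Theta\|^2+o_p(1)+O_p(|l|/T)\big\}.$$

Since $\Sigma_1+\Sigma_2=2I+(1-2\tau_0)\Theta$, this says that

$$\tilde S_p(k_0+l)-\tilde S_p(k_0)=W(l)+|l|\{o_p(1)+O_p(|l|/T)\}.$$

The law of $W$ does not depend on $T$, and $W(l)/|l|\to\|\Theta\|^2$ almost surely as $|l|\to\infty$. This proves part (3) for $|l|\le\eta T$ with $\eta$ small. Part (2) covers the other dates, since $q$ has its unique maximum at $\tau_0$. ■

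### B PROOF OF PROPOSITION 2

**Proof.** Both quantities are functions of $UU'$ and $(I-UU')XX'$. By Lemma 7, it suffices to work under $\mathbb P^*$. The proofs of Proposition 1 and Lemma 3 apply there, conditionally on the random loadings.

*Step 1: The retained blocks contain almost all of $V$.* Let $v=\sum_ja_j\psi_j$ be a column of $V$. For $j\le p$, Lemma 3 gives

$$(\rho_j-\varphi(0))a_j=\psi_j'(G\Sigma G'v-\mathcal Lv)=O_p(K/\sqrt T).$$

Thus $a_j^2=O_p(K^2/T^3)=O_p(1/K)$ for $j\le p$, because $K=O(T)$. Moreover,

$$\sum_{j>p}(\varphi(0)-\rho_j)a_j^2\le v'\mathcal Lv+\sum_{j\le p}(\rho_j-\varphi(0))a_j^2=O_p(K^2/T^2).$$

All terms on the left are nonnegative, and $\varphi(0)-\rho_j\ge c(KL/T)^2$ in a block that is not retained. Hence $\|(I-\Pi)V\|=O_p(1/L)$.

*Step 2: Uniform flatness.* Take a grid of order $L^{2/9}$ dates, including $0$ and $T$, with spacing $O(TL^{-2/9})$. By Lemma 6, a union bound and Step 1, both $\|V'B_kV\|$ and $\|T^{-1/2}G'P_kV\|$ are $O_p(L^{-2/9})$ uniformly on the grid. By Proposition 1(1), so is $\|U'P_kV\|$.

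Taking differences of traces shows that the rows of $V$ in any grid cell have total squared norm $O_p(L^{-2/9})$, uniformly over cells. Within a cell, $V'B_kV$ therefore moves by $O_p(L^{-2/9})$ and $U'P_kV$ by $O_p(L^{-1/9})$. Since $L^{-1/9}=K^{-1/90}$, the first bound follows.

*Step 3: Local averages.* Fix $a\in\{0,k_0,T\}$ and one side of $a$. Let $y_l$ be $T$ times the average squared row norm of $V$ over the $l$ nearest dates on that side. Lemma 4 gives

$$\mathbb E^*(y_l\mid G)\le C(1+\mathcal A(T^{-1/2}G)).$$

Put $l_0=\lceil T/K^2\rceil$. Consider the admissible lengths $l_0,2l_0,4l_0,\dots$ and the largest admissible length. There are $O(\log K)$ of these, and every $y_l$ with $l\ge l_0$ is at most twice the value at one of them. So $\max_{l\ge l_0}y_l=O_p(\log K)$.

By Lemmas 2 and 3, any two rows in the window of length $l_0$ differ by at most $\sqrt{l_0-1}\,\|\nabla V\|=O_p(T^{-1/2})$. Hence $\max_{l\le l_0}y_l\le2y_{l_0}+O_p(1)$. ■

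For the white noise case in Remark 1, Proposition 1 and Lemma 7 are unchanged. Take the orthogonal complement of the columns of $G$ as the only block. Its rotations preserve $\mathbb P^*(\cdot\mid G)$ exactly, and $|\operatorname{tr}\Pi B_k|\le p$. This gives the bounds of Lemmas 4 and 6, with $L=T^{1/10}$. Proposition 1(1) gives $\|(I-\Pi)V\|=O_p(T^{-1/2})$. Steps 2 and 3 then hold with $K$ replaced by $T$ and $l_0=1$, and so does Appendix C.

### C PROOF OF THEOREM 1

**Proof.** Let $Z_k$ be $[U,V]'B_k[U,V]$ with its upper left $p\times p$ block set to zero, so that $\Delta(k)=\|Z_k\|^2/(\tau(1-\tau))$. Put $\zeta=\max_k\|Z_k\|$. By Cauchy–Schwarz,

$$\|Z_k-Z_a\|\le\ell|k-a|/T\quad\text{for }a\in\{0,k_0,T\},\qquad\ell=C(1+\mathcal A(U)+\mathcal A(V)).$$

Propositions 1 and 2 give $\zeta\ell=o_p(1)$. Since $Z_0=Z_T=0$, we have $\max_k\Delta(k)\le2\zeta\ell$. On a fixed small neighborhood of $\tau_0$, the weight $1/(\tau(1-\tau))$ is Lipschitz, so

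$$|\Delta(k)-\Delta(k_0)|\le C\zeta\ell|k-k_0|/T.$$

Outside that neighborhood, the same inequality follows from the bound on $\max_k\Delta(k)$. This proves (3).

Consequently Proposition 1(3) also holds for $\tilde S_m$, which gives $\tilde k_m-k_0=O_p(1)$. On every bounded set of $l$, both centered criteria equal $W(l)+o_p(1)$. If $W$ has a unique minimizer, both estimators therefore equal $k_0+\arg\min W$ with probability tending to one. ■

### D PROOF OF THEOREM 2

**Proof.** *Step 1: A misleading shape.* Put $h=[\delta T/s]$ and $k_1=k_0+sh$. Divide $(k_0-sh,k_1]$ into $2s$ windows of $h$ dates. On each window, the span of the vectors $(\sin(\pi jt/(h+1)))_{t\le h}$, $j\le p+1$, extended by zero, contains a unit vector orthogonal to the columns of $H$. Choose one as a measurable function of $H$.

Call these vectors $\phi_i^-$ on the left of $k_0$ and $\phi_i^+$ on the right, for $i\le s$. Let $\Phi$ have columns $\sqrt{\tau_0}\phi_i^-+\sqrt{1-\tau_0}\phi_i^+$. Then

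$$H'\Phi=0,\qquad\Phi'\Phi=\Phi'P_{k_1}\Phi=I_s,\qquad\Phi'P_{k_0}\Phi=\tau_0I_s.$$

Both $\|\nabla\Phi\|$ and the squared norm of each row of $\Phi$ are at most $C/(\delta T)$.

*Step 2: This shape has positive probability.* Let $\mathcal E=\{\|(I-\Phi\Phi')V\|\le\delta\}$. For a constant $\lambda>0$, put $\epsilon=\lambda/T^2$ and $S=I+\epsilon\Phi\Phi'$. Let $\mathbb P_\lambda$ be the law obtained by replacing $E_2$ with $SE_2$, so that $\hat R$ becomes $S\hat RS$ in (5). With $\mu$ from Lemma 3,

$$(1+\epsilon)^2\mu I-S\hat RS=S(\mu I-\hat R)S+\mu(2\epsilon+\epsilon^2)(I-\Phi\Phi').\tag{6}$$

Both terms on the right are positive semidefinite. Since $K=O(1)$, Lemmas 2 and 3 bound the quadratic form (6) by $(1+\epsilon)^2\xi_\delta/T^2$ on unit vectors in the span of $\Phi$. Here $\xi_\delta=O_p(1)$ does not depend on $\lambda$.

Apply Lemma 1 with $M=S\hat RS$. With probability tending to one, each surplus component $v$ of the modified data satisfies

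$$2\varphi(0)\lambda\|(I-\Phi\Phi')v\|^2\le C\xi_\delta.$$

We can therefore fix $\lambda$ so that $\mathbb P_\lambda(\mathcal E)\ge1/2$ for large $T$.

Given $(G,E_1)$, the Kullback–Leibler divergence of $\mathbb P_\lambda$ from $\mathbb P$ is

$$\frac n2\big[2s\epsilon-2s\log(1+\epsilon)+\epsilon^2\operatorname{tr}(\Phi'R^{-1}\Phi\,\Phi'R\Phi)\big]\le Cn\epsilon^2\le C\lambda^2.$$

The data processing inequality gives $\mathbb P_\lambda(\mathcal E)\log(1/\mathbb P(\mathcal E))\le C\lambda^2+\log2$. Hence $\liminf\mathbb P(\mathcal E)>0$.

*Step 3: The criterion on $\mathcal E$.* The constants in this step do not depend on $\delta$. On $\mathcal E$ we can rotate $V$ so that $\|V-\Phi\|\le2\delta$. By Proposition 1(2), with probability tending to one, $\max_k|Q_p(k)-q(k/T)|\le\delta$ and the rows of $U$ on the support of $\Phi$ have total squared norm at most $C\delta$. Then $\|U'P_kV\|^2\le C\delta$ for all $k$.

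If $|k/T-\tau_0|\le\delta^2$, Step 1 gives $\|\Phi'B_k\Phi\|\le C\delta$, so $Q_m(k)\le D+C\delta$. In contrast, $\Phi'B_{k_1}\Phi=(1-k_1/T)I_s$, so

$$Q_m(k_1)\ge D+s(1-\tau_0)/\tau_0-C\delta.$$

For small $\delta$, the latter value is strictly larger. ■

### E PROOF OF THEOREM 3

**Proof.** Let $v$ be the single surplus component.

*Step 1: A misleading shape.* Define

$$\chi_\theta(x)=\sqrt{2/\theta}\,\sin(\pi x/\theta)1\{x\le\theta\},\qquad q_\theta(\tau)=q(\tau)+\frac{(\int_0^\tau\chi_\theta^2-\tau)^2}{\tau(1-\tau)}.$$

Here $D=\|\Sigma_1-I\|^2\le p$, because $0\preceq\Sigma_1\preceq2I$. If $p=1$, the rank condition makes both $\Sigma_j$ positive, so $D<1$.

At $\theta=1/(p+1)$,

$$q_\theta(\theta)-q_\theta(1/2)=(D/p+p)-(D+1)=(p-1)(1-D/p)\ge0.$$

The left derivative of $q_\theta$ at $\theta$ is $(p+1)^2(D/p^2-1)<0$. So $q_\theta(\tau_1)>q_\theta(1/2)$ for some $\tau_1\in(0,\theta)$. By continuity, this remains true for $\theta$ slightly above $1/(p+1)$. Fix such a $\theta$.

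Lemmas 2 and 3 give $\sum_t|(\nabla v)_t|=O_p(T^{-1/2})$, and the partial sums of $g_t$ are uniformly $O_p(\sqrt T)$. Summation by parts gives $\max_k\|G'P_kv\|=O_p(1)$, so $\max_k\|U'P_kv\|=o_p(1)$. By (2) and Proposition 1(2), it now suffices to prove that, for every $\varepsilon>0$,

$$\liminf\mathbb P\big(\min_\pm\|\bar v\pm\chi_\theta\|_\infty\le\varepsilon\big)>0.\tag{7}$$

Indeed, for small $\varepsilon$ and outside an event of vanishing probability, $Q_{p+1}([\tau_1T])$ then exceeds all values of $Q_{p+1}$ in a fixed neighborhood of $\tau_0$.

*Step 2: An event for the factors.* Put $x_j=\theta+(j-1)(1-\theta)/p$ for $j\le p$. These points divide $[0,1]$ into intervals, of which $[0,\theta]$ is strictly the longest.

The ranges of $A_1$ and $A_2$ have a common dimension $r_1$ and together span $\mathbb R^p$. Choose a basis $z_1,\dots,z_p$ whose first $p-r_1$ vectors lie in the range of $A_1$, whose last $p-r_1$ lie in the range of $A_2$, and whose other vectors lie in both. Since $p-r_1\le p/2$, we may assume that $\theta$ was chosen so that the first $p-r_1$ points $x_j$ are below $1/2$ and the last $p-r_1$ are above it. Put $w(x)=\sum_jz_j1\{x\ge x_j\}$.

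Let $h_t'$ be row $t$ of $H(\Gamma'\Gamma/n)^{-1/2}=G+E_1(\Gamma'\Gamma)^{-1/2}$, and put $w_T(x)=(T+1)^{-1/2}\sum_{t\le x(T+1)}h_t$ for $x<1$. For $u\in\mathbb R^T$ and $\chi\in H_0^1$,

$$\sum_tu_th_t=-\int_0^1w_T\dot{\bar u},\qquad\sum_jz_j\chi(x_j)=-\int_0^1w\dot\chi.\tag{8}$$

The contribution of $E_1$ to $w_T$ is uniformly $O_p(\sqrt{T/N})$. Hence $w_T$ converges in law in $L^2$ to

$$A_1\mathbb B(x\wedge\tfrac12)+A_2[\mathbb B(x)-\mathbb B(x\wedge\tfrac12)],$$

where $\mathbb B$ is the limiting Brownian motion. Replacing the jumps of $w$ by steep ramps gives a function of this form, with a continuous path in place of $\mathbb B$. Since $\mathbb B$ has full support, $\liminf\mathbb P(\|w_T-w\|_{L^2}<\eta)>0$ for every $\eta>0$.

*Step 3: The surplus component on this event.* Consider any deterministic sequence of realizations such that $w_T\to w$ in $L^2$, $H'H\succeq cTI$, and

$$(1-o(1))\mathcal L\preceq\varphi(0)I-\hat R\preceq(1+o(1))\mathcal L.$$

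We claim that $\min_\pm\|\bar v\pm\chi_\theta\|_\infty\to0$.

Choose smooth $\chi^1,\dots,\chi^p\in H_0^1$ with $\chi^i(x_j)=1\{i=j\}$. Since $\chi_\theta$ vanishes at every $x_j$, (8) shows that its discretization becomes orthogonal to $H$ after subtracting $o(1)$ multiples of the discretized $\chi^i$. After normalization, we obtain unit vectors $u$ with $H'u=0$ and $\bar u\to\chi_\theta$ in $H_0^1$. Lemma 1, with $M=\hat R$ and $\mu=\varphi(0)$, and Lemma 2(3) now give

$$\limsup T^2v'\mathcal Lv\le b(0)\pi^2/\theta^2,\qquad H'v\to0.$$

Thus $\bar v$ is bounded in $H_0^1$. Every subsequence has a further subsequence converging weakly and uniformly to some $\chi$ with $\int\chi^2=1$. Lemma 2(3) gives $\int\dot\chi^2\le\pi^2/\theta^2$, and (8) gives $\chi(x_j)=0$ for all $j$.

On an interval of length $l$ with zero boundary values, Wirtinger's inequality states that $\int\dot\chi^2\ge\pi^2l^{-2}\int\chi^2$, with equality only for multiples of the first sine wave. Since $[0,\theta]$ is strictly the longest interval, $\chi=\pm\chi_\theta$. This proves the claim.

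It follows, by contradiction, that the event in (7) holds whenever $T$ is large, $H'H\succeq cTI$, and the other two conditions hold within a sufficiently small fixed tolerance. The matrix conditions have probability tending to one, by (5) and Lemma 3. Step 2 completes the proof. ■

### F PROOF OF PROPOSITION 3

**Proof.** Decomposition (5) holds with $R=\operatorname{diag}(16,1,\dots,1)$. Project the first coordinate vector on the orthogonal complement of the columns of $H$, and normalize it to obtain $u$. This changes it by $O_p(T^{-1/2})$, so $u'\hat Ru\xrightarrow{p}16$. Lemma 1, with $\mu=\|\hat R\|_{op}=O_p(1)$, shows that the first surplus component satisfies $v'\hat Rv\ge16-o_p(1)$.

Applying (4) to the last $T-1$ rows of $E_2$ gives $(v'\hat Rv)^{1/2}\le4|v_1|+2+o_p(1)$. Therefore $|v_1|\ge1/2-o_p(1)$, and $Q_m(1)\ge T/17$ with probability tending to one. Since $Q_m(k)\le m/(\tau(1-\tau))$ for all $k$, the maximizer then satisfies $\tau(1-\tau)\le17m/T$. ■

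### G PROOF OF LEMMAS

**Lemma 1** *Let $0\preceq M\preceq\mu I$ with $\mu>0$. Let $H$ be $T\times p$ with $H'H\succeq(\mu/\eta)I$, where $0<\eta\le1/4$. Suppose that $u'(\mu I-M)u\le\epsilon\|u\|^2$ on a $d$-dimensional subspace orthogonal to the columns of $H$. Then every unit vector $v$ in the span of eigenvectors $p+1,\dots,p+d$ of $M+HH'$ satisfies*

$$v'(\mu I-M)v\le(1+12\eta)\epsilon,\qquad\|H'v\|^2\le11\eta\epsilon.$$

**Proof.** Put $M_1=\mu I-M$ and $M_2=M_1-HH'$. For $u$ in the given subspace and $y$ in the column space of $H$,

$$(u+y)'M_2(u+y)\le\frac{u'M_1u}{1-\eta}+\frac\mu\eta\|y\|^2-\|H'y\|^2\le\frac{\epsilon\|u+y\|^2}{1-\eta}.$$

So the $p+d$ smallest eigenvalues of $M_2$ are at most $\epsilon/(1-\eta)$. By interlacing, all but its $p$ smallest eigenvalues lie in $[0,\mu]$. Thus $x=v'M_2v\le\epsilon/(1-\eta)$ and $\|M_2v\|^2\le\mu x$. With $z=\|H'v\|^2$, we have $v'M_1v=x+z$ and

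$$(\mu/\eta)z\le\|HH'v\|^2\le2\|M_1v\|^2+2\|M_2v\|^2\le2\mu(2x+z).$$

Hence $z\le8\eta x$, and both bounds follow. ■

The remaining lemmas use Assumptions 1–4.

**Lemma 2** *Let $b(\omega)=(\varphi(0)-\varphi(\omega))/(2-2\cos\omega)$, extended by continuity.*

*(1) $u'\mathcal Lu\asymp\|\nabla u\|^2$, and the $j$th smallest eigenvalue of $\mathcal L$ is of exact order $j^2/T^2$.*

*(2) There is a symmetric circulant $R^\circ$, with eigenvalues $\varphi(2\pi j/T)$ for $0\le j<T$, such that $\operatorname{rank}(R-R^\circ)\le C$.*

*(3) If $\bar u\to\chi$ weakly in $H_0^1$, then $\liminf T^2u'\mathcal Lu\ge b(0)\int\dot\chi^2$. Under strong convergence, $T^2u'\mathcal Lu\to b(0)\int\dot\chi^2$.*

**Proof.** By Assumption 3, $b$ is smooth and positive, and

$$u'\mathcal Lu=\frac1{2\pi}\int_{-\pi}^\pi b(\omega)\Big|\sum_t(\nabla u)_te^{it\omega}\Big|^2d\omega.$$

This gives (1), since the form $\|\nabla u\|^2$ has eigenvalues $4\sin^2(\pi j/(2T+2))$. It also gives $(T+1)^2u'\mathcal Lu=\|\mathcal T_T\dot{\bar u}\|^2_{L^2(\mathbb R)}$, where $\bar u$ is extended by zero and $\mathcal T_T$ is the Fourier multiplier $b(\cdot/(T+1))^{1/2}$. These operators are self-adjoint and uniformly bounded, and converge strongly to $b(0)^{1/2}I$. Part (3) follows, using weak lower semicontinuity of the norm.

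Because $\varphi$ is rational in $e^{i\omega}$, the autocovariances have the form $\gamma(h)=a_1'F^{h-1}a_2$ for $h\ge1$, where $F$ is a fixed matrix with spectral radius below one. Put $R^\circ_{tu}=\sum_{j\in\mathbb Z}\gamma(t-u+jT)$. The terms with $j\ge1$ sum to $a_1'F^{t-1}(I-F^T)^{-1}F^{T-u}a_2$, where $F^T$ is the $T$th power. These entries form a matrix of bounded rank, and the terms with $j\le-1$ form its transpose. This proves (2). ■

**Lemma 3** *There is a positive $\xi=O_p(1)$ such that $\mu=\varphi(0)+\xi K^2/T^2$ satisfies*

$$\tfrac12\mathcal L\preceq\mu I-\hat R\preceq\tfrac32\mathcal L+2\xi K^2T^{-2}I.$$

*If $N/T^4\to\infty$, then $(1-o_p(1))\mathcal L\preceq\varphi(0)I-\hat R\preceq(1+o_p(1))\mathcal L$. In all cases, each column $v$ of $V$ satisfies $v'\mathcal Lv+\|G'v\|^2=O_p(K^2/T^2)$.*

**Proof.** Use the eigenbasis of $\mathcal L$, in increasing order. Group $0$ contains the indices $j\le K$, and group $a\ge1$ contains those with $2^{a-1}K<j\le2^aK$. By (4) and $T=O(N)$, the $(a,a')$ block of $\hat R-R$ has expected operator norm at most $C2^{\max(a,a')/2}\sqrt{K/N}$.

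For a unit vector $u$, put $y=T^2u'\mathcal Lu/K^2$. By Lemma 2(1), its part in group $a$ has norm at most

$$\min\{1,C2^{-a}\sqrt{1+y}\}\le C2^{-3a/4}(1+y)^{3/8}.$$

Summing over blocks gives, simultaneously for all unit $u$,

$$|u'(\hat R-R)u|\le\xi_0\frac{K^2}{T^2}(1+y)^{3/4},\qquad\mathbb E\xi_0\le C\sqrt{\frac{T^4}{NK^3}}\le C.$$

Since $\xi_0(1+y)^{3/4}\le(1+y)/2+8\xi_0^4$, the first claim holds with $\xi=1/2+8\xi_0^4$. If $N/T^4\to\infty$, then eventually $K=1$ and $y\ge c$, while $\xi_0=o_p(1)$. This gives the second claim.

The span of the first $m$ eigenvectors of $\mathcal L$ contains an $s$-dimensional subspace orthogonal to $H$. Lemma 1, with $M=\hat R$, gives $v'\mathcal Lv+\|H'v\|^2=O_p(K^2/T^2)$. Finally, (5) gives $\|G'v\|^2\le C\|H'v\|^2+O_p(T/N)$, and $T/N\le K^3/T^3=O(K^2/T^2)$. ■

**Lemma 4** *For large $T$, $\mathbb E^*[(VV')_{tt}\mid G]\le C(1+\|g_t\|^2)/T$ for every $t$.*

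**Proof.** Changing the sign of any one row $\psi_j'X$ preserves the law of $X$. Therefore

$$\mathbb E^*(UU'+VV'\mid G)=\sum_jh_j\psi_j\psi_j',\qquad0\le h_j\le1,\quad\sum_jh_j=m.$$

We show that $h_j$ is nonincreasing by a Schur convexity argument. For a $T\times N$ standard normal $Z$ and $\vartheta\in\mathbb R^T$, the sum of the logarithms of the $m$ largest singular values of $\operatorname{diag}(e^{\vartheta_j})Z$ is

$$\ell(\vartheta)=\tfrac12\max_{O'O=I_m}\log\det\big(O'Z'\operatorname{diag}(e^{2\vartheta_j})ZO\big).$$

By the Cauchy–Binet formula, this is a maximum of log-sum-exp functions, so it is convex. Almost surely, $\partial_j\ell$ is the $j$th diagonal entry of the projection on the first $m$ left singular vectors. Hence $h_j=\mathbb E\,\partial_j\ell(\vartheta)$ at $\vartheta_i=\frac12\log\rho_i$.

Apply monotonicity of the gradient to $\vartheta$ and to $\vartheta$ with coordinates $i,j$ exchanged. Taking expectations and using exchangeability of the rows of $Z$ gives $(h_i-h_j)(\vartheta_i-\vartheta_j)\ge0$. If $\vartheta_i=\vartheta_j$, symmetry gives $h_i=h_j$.

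For $d>p$, apply Lemma 1 with $M=R$, $\mu=\varphi(0)$ and $G\Sigma^{1/2}$ in place of $H$, choosing the subspace within the first $d$ eigenvectors of $R$. With Lemma 2(1), it shows that every unit $u$ in the span of $\psi_{p+1},\dots,\psi_d$ satisfies $u_t^2\le2\|\nabla u\|\le Cd/T$. Thus $\sum_{p<j\le d}\psi_{jt}^2\le Cd/T$. With $h_{T+1}=0$, summation by parts gives

$$\sum_{j>p}h_j\psi_{jt}^2\le\frac CT\sum_{d=1}^Td(h_d-h_{d+1})=\frac{Cm}T.$$

For $j\le p$, the equation $\rho_j\psi_j=R\psi_j+G\Sigma G'\psi_j$ gives $\psi_{jt}^2\le C(1+\|g_t\|^2)/T$. ■

**Lemma 5** *If $K\to\infty$, each block has dimension $L_b\asymp L$, and $|\operatorname{tr}(\Pi_bB_k)|\le CL^{2/3}$ for all $b$ and $k$.*

**Proof.** By Lemma 2(2), $\Psi-R^\circ$ has bounded rank. The $j$th largest eigenvalue of $R^\circ$ is $\varphi(2\pi[j/2]/T)$. Interlacing therefore gives

$$|\omega_j-\pi j/T|\le C/T\qquad(j>p),\tag{9}$$

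which proves $L_b\asymp L$.

We approximate $\Pi_b$ by a rational function of $\Psi$, a device familiar from low-rank approximation (e.g., Beckermann and Townsend, 2017). Let $x_0\pm x_1$ be the endpoints of $\varphi(I_b)$. For an integer $d\ge1$, put

$$h(x)=\big[1+((x-x_0)/x_1)^{2d}\big]^{-1}.$$

By partial fractions and the resolvent identity, $h(\Psi)-h(R^\circ)$ has rank at most $Cd$. Its operator norm is at most one. The circulant $h(R^\circ)$ has constant diagonal, while $B_k$ is diagonal with trace zero. Hence $|\operatorname{tr}(h(\Psi)B_k)|\le Cd$.

For an interval $I\subset[0,\pi]$ with endpoint $a$, the length of $\varphi(I)$ is of exact order $\int_I\sin\omega\,d\omega\asymp|I|(\sin a+|I|)$. So if $\omega$ is at distance $y|I_b|$ from the nearest endpoint of $I_b$, the ratio $|\varphi(\omega)-x_0|/x_1$ differs from one by at least $c\min(y,y^2)$. Consequently,

$$|h(\varphi(\omega))-1_{I_b}(\omega)|\le(1+c\min(y,y^2))^{-2d}.$$

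By (9), each interval of length $1/T$ contains at most $C$ of the $\omega_j$. The trace norm of $h(\Psi)-\Pi_b$ is therefore at most

$$C+CL\int_0^\infty(1+c\min(y,y^2))^{-2d}dy\le C+CL/\sqrt d.$$

Take $d=\lceil L^{2/3}\rceil$. ■

**Lemma 6** *If $K\to\infty$, there is an event $\mathcal G$ with $\mathbb P^*(\mathcal G\mid G)\to1$ such that, for all columns $v,w$ of $V$, all $k$, and all vectors $a$ depending only on $G$,*

$$\mathbb E^*[(v'\Pi B_k\Pi w)^21_{\mathcal G}\mid G]\le CL^{-2/3},\qquad\mathbb E^*[(a'\Pi v)^21_{\mathcal G}\mid G]\le C\|a\|^2/L.$$

**Proof.** We condition on $G$ and consider only retained blocks. Let $X_b$ have rows $\psi_j'X$ for $j$ in block $b$. Let $D_b$ be the diagonal matrix of the corresponding $\rho_j$, and let $\bar\rho_b$ be one of its diagonal entries. Since $|\dot\varphi(\omega)|\le C\omega$ and $\sqrt N=T^2K^{-3/2}$,

$$\|D_b-\bar\rho_bI\|_{op}\le CKL^2/T^2=CL^{-3}N^{-1/2}.\tag{10}$$

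Put $M_b=X_bX_b'-N\bar\rho_bI$, and let $\mathcal G$ be the event that $\|M_b\|_{op}\le L\sqrt N$ for all $b$. By (4) with $x=\sqrt L$, and by (10), its complement has probability at most $2\lceil K\rceil e^{-L/2}\to0$.

Replace one $X_b$ by $OX_b$, with $O$ orthogonal. This preserves $\mathcal G$ and Lebesgue measure, and rotates the part of each sample eigenvector lying in block $b$. On $\mathcal G$, it changes the log density by at most

$$\tfrac12\big|\operatorname{tr}[(D_b^{-1}-\bar\rho_b^{-1}I)(OM_bO'-M_b)]\big|\le CL\cdot L^{-3}N^{-1/2}\cdot L\sqrt N=C/L.$$

In any expectation restricted to $\mathcal G$, we may therefore rotate one block by an independent Haar matrix, at the cost of a weight $1+O(1/L)$. The choice $O=-I$ preserves the law exactly.

Write $v_b=\Pi_bv$, $w_b=\Pi_bw$, $y_b=\|v_b\|^2+\|w_b\|^2$ and $\beta_b=\operatorname{tr}(\Pi_bB_k)/L_b$. Then $\sum_by_b\le2$, and

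$$v'\Pi B_k\Pi w=\sum_b\beta_bv_b'w_b+\sum_b\theta_b+\sum_{b<b'}\theta_{bb'},$$

where $\theta_b=v_b'(B_k-\beta_bI)w_b$ and $\theta_{bb'}=v_b'B_kw_{b'}+w_b'B_kv_{b'}$. Products of two such terms do not depend on the signs chosen for $v$ and $w$. The first sum is $O(L^{-1/3})$ by Lemma 5.

For a uniform unit vector $x\in\mathbb R^d$ and a symmetric $M$ with trace zero, $x'Mx$ has mean zero and variance $2\operatorname{tr}(M^2)/(d(d+2))$. By polarization, the Haar average of $\theta_b$ is zero and that of $\theta_b^2$ is at most $Cy_b^2/L$. Rotating block $b$ leaves $\theta_{b'}$ unchanged for $b'\ne b$, and $|\theta_b|\le y_b$. Thus, for all $b,b'$,

$$|\mathbb E^*\theta_b\theta_{b'}1_{\mathcal G}|\le(C/L)\,\mathbb E^*y_by_{b'}.$$

The second sum therefore has second moment at most $C/L$ on $\mathcal G$.

By sign changes, the variables $\theta_{bb'}1_{\mathcal G}$ for distinct pairs are orthogonal. Rotating block $b$ gives

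$$\mathbb E^*\theta_{bb'}^21_{\mathcal G}\le(C/L)\,\mathbb E^*\big(\|\Pi_bB_kw_{b'}\|^2+\|\Pi_bB_kv_{b'}\|^2\big).$$

Summing over $b$ and then over $b'$ gives at most $C/L$. This proves the first bound. In the same way, the variables $a'v_b1_{\mathcal G}$ are orthogonal and have second moments at most $C\|\Pi_ba\|^2/L$, which proves the second. ■

**Lemma 7** *Let $\mathcal Y=(G,UU',(I-UU')XX')$. Uniformly over measurable sets $\mathcal C$,*

$$\mathbb P(\mathcal Y\in\mathcal C)\le C\,\mathbb P^*(\mathcal Y\in\mathcal C)+o(1).$$

**Proof.** Condition on $G$. Under $\mathbb P$, we may premultiply $\Gamma$ by an independent Haar matrix without changing the law of $XX'$.

*Step 1: A sufficient statistic.* Put $a=R^{-1}G(G'R^{-1}G)^{-1}$, so that $a'G=I$ and $\|a\|=O(T^{-1/2})$. With $\hat\Gamma=X'a=\Gamma+E'a$,

$$X=G\hat\Gamma'+(I-Ga')E.$$

The last term has the same law in both models. It is independent of $\hat\Gamma$, because $(I-Ga')Ra=0$. In both models, the law of $\hat\Gamma$ is invariant under left rotations. Hence the conditional law of $X$ given $\Xi=\hat\Gamma'\hat\Gamma/N$ is the same under $\mathbb P$ and $\mathbb P^*$.

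*Step 2: Its marginal density.* Put $\Sigma_*=\Sigma+a'Ra$ and $d=p(p+1)/2$. Let $\mathcal B$ be the ball of symmetric matrices of radius $N^{-1/2}$ around $\Sigma_*$. Under $\mathbb P$, $\Xi=\Sigma_*+O_p((NT)^{-1/2})$, so $\mathbb P(\Xi\in\mathcal B)\to1$.

Under $\mathbb P^*$, $\Xi$ has the Wishart density

$$\pi^*(\xi)\propto\det(\xi)^{(N-p-1)/2}\exp(-N\operatorname{tr}(\Sigma_*^{-1}\xi)/2).$$

Its logarithm has gradient $O(1)$ at $\Sigma_*$ and Hessian $O(N)$ nearby. It therefore varies by $O(1)$ on a ball of radius $CN^{-1/2}$, which has probability at least $1/2$ for large $C$. Thus $\pi^*\ge cN^{d/2}$ on $\mathcal B$.

*Step 3: Its conditional density.* Choose the basis $U$ as a measurable function of $UU'$, and put $\Lambda=U'XX'U/N$. Let $\lambda_j$, $j\le\min(N,T)$, be the nonzero eigenvalues of $XX'/N$ in decreasing order. Lebesgue measure on $X$ induces uniform eigenvectors and an eigenvalue weight proportional to $\prod_j\lambda_j^{(|N-T|-1)/2}\prod_{i<j}|\lambda_i-\lambda_j|$ (Muirhead, 1982, Chapter 3). The factors with $i<j\le p$ are the Jacobian for the symmetric matrix $\Lambda$. So under $\mathbb P^*$, given $\mathcal Y$, its density on $\{\Lambda\succ\lambda_{p+1}I\}$ is proportional to

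$$\det(\Lambda)^{(|N-T|-1)/2}\prod_{j>p}\det(\Lambda-\lambda_jI)\exp\big(-N\operatorname{tr}(U'\Psi^{-1}U\Lambda)/2\big).$$

Given $\mathcal Y$, the statistic $\Xi=(a'U)\Lambda(a'U)'+a'(I-UU')XX'a/N$ is affine in $\Lambda$.

Let $\mathcal H$ be the set of values of $\mathcal Y$ for which $\lambda_{p+1}\le C$ and the singular values of $\sqrt Ta'U$ lie in $[1/2,2]$. By (4) and Proposition 1(1), $\mathbb P(\mathcal Y\in\mathcal H)\to1$. On $\mathcal H$, every $\xi$ within $2N^{-1/2}$ of $\Sigma_*$ corresponds to $\Lambda\succeq cTI$, and the map $\xi\mapsto\Lambda$ has derivative $O(T)$. Each log determinant above thus has bounded Hessian in $\xi$. The Hessian of $\log\pi^*(\xi\mid\mathcal Y)$ is therefore $O(N+T)=O(N)$.

For $\xi\in\mathcal B$ and symmetric $h$ with $\|h\|\le N^{-1/2}$, it follows that

$$\pi^*(\xi+h\mid\mathcal Y)+\pi^*(\xi-h\mid\mathcal Y)\ge2\sqrt{\pi^*(\xi+h\mid\mathcal Y)\,\pi^*(\xi-h\mid\mathcal Y)}\ge c\,\pi^*(\xi\mid\mathcal Y).$$

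Integrating over $h$ gives $\pi^*(\xi\mid\mathcal Y)\le CN^{d/2}$.

*Step 4: Conclusion.* By Step 1 and Bayes' formula, for almost every $\xi\in\mathcal B$,

$$\mathbb P(\mathcal Y\in\mathcal C\cap\mathcal H\mid\Xi=\xi)=\mathbb E^*\Big[1\{\mathcal Y\in\mathcal C\cap\mathcal H\}\frac{\pi^*(\xi\mid\mathcal Y)}{\pi^*(\xi)}\Big]\le C\,\mathbb P^*(\mathcal Y\in\mathcal C).$$

Integrate over the law of $\Xi$ under $\mathbb P$, which has a density, and then over $G$. ■
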